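# BELOW THE NOISE FLOOR OF CLIPPING: NEAR-OPTIMAL RATES FOR LOCALLY PRIVATE FEDERATED LEARNING WITH SIMILAR CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under user-level local differential privacy, FedAvg with per-update clipping has squared gradient norm of order $LF_0\rho^2$, even when all clients are identical. Here $L$ is the smoothness, $F_0$ is the initial gap, and $\rho^2=d/(n\varepsilon^2)$ for $n$ clients, dimension $d$ and privacy level $\varepsilon\le1$. We show that privacy does not force this floor. For non-convex objectives with exact local gradients and mean-square gradient dissimilarity $\zeta^2$, the minimax squared gradient norm is $\zeta\rho\sqrt{LF_0}$, up to powers of $\log n$. This holds for $\rho\sqrt{LF_0}/n\le\zeta\le\rho\sqrt{LF_0}$ and $\log^2n\lesssim d\lesssim n\varepsilon^2/\log^3n$. In our protocol the server computes no intermediate model. The clients reconstruct a common gradient descent trajectory from their own data and short public labels. The protocol also handles stochastic noise and $(L_0,L_1)$-smoothness, but it uses unlimited local computation and public randomness. The lower bound covers all fully interactive $(\varepsilon,\delta)$-private protocols with $\delta\le1/(100n)$.

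## 1 INTRODUCTION

When the server is not trusted, every client in federated learning must randomize its own messages. The usual method, DP-FedAvg, clips each model update and adds Gaussian noise. Li et al. (2024) analyzed it under bounded variance and gradient dissimilarity. For clients with similar gradients, they obtained a squared gradient norm of order
$$LF_0\rho^2\log(1/\delta),\qquad \rho:=\sqrt{d/(n\varepsilon^2)}.$$
More local steps do not improve this bound, and it stays positive as the dissimilarity tends to zero.

The floor has a simple explanation. Reaching $\|\nabla f\|\le\alpha$ takes about $LF_0/\alpha^2$ gradient steps, and publishing one $d$-dimensional step uses the privacy budgets of about $d/\varepsilon^2$ clients. It is natural to suspect that the product of these two numbers is the price of private non-convex optimization.

We show that it is not. Only the final model has to be published. For the other steps it suffices that the clients agree, and agreement is cheap when their gradients are close. Up to logarithms, the number of clients drops as follows:
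$$\frac{d}{\varepsilon^2}\cdot\frac{LF_0}{\alpha^2}\quad\longrightarrow\quad\frac d{\varepsilon^2}\left(1+\frac{LF_0}{\alpha^2}\cdot\frac{\zeta^2}{\alpha^2}\right)\qquad(\zeta\ll\alpha).$$

**Contributions:**

- We give a pure locally private protocol with this number of clients, for $\alpha$ exceeding $\zeta$ by a logarithmic factor (Theorem I). Each client sends at most one bit. Local computation and public randomness are unrestricted.
- We prove a lower bound for all fully interactive protocols (Theorem II). In the range stated in the abstract, the two results determine the minimax rate up to logarithms.
- We show that DP-FedAvg with constant parameters and the standard noise level cannot pass the floor, for any number of local steps (Proposition 1).

Table 1: Squared gradient norm under user-level local privacy, with $L_1=0$ and logarithms omitted. Here $\nu^2=\sigma^2/\tau+\zeta^2$.

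| Algorithm | Bound | Conditions |
|---|---|---|
| Private SPIDER (Lowy et al., 2023) | $(LF_0G)^{2/3}\rho^{4/3}+G^2\rho^2$ | gradients bounded by $G$ |
| Clip21-SGD2M (Islamov et al., 2025) | contains $LF_0\rho^{2/3}$ | sub-Gaussian noise, any heterogeneity |
| DP-FedAvg (Li et al., 2024) | $LF_0\rho^2+(\nu^4LF_0\rho^2)^{1/3}$ | Assumptions 1–3 |
| Algorithm 1 | $\nu\rho\sqrt{LF_0}$ | see Corollary I |
| Any protocol | at least $\zeta\rho\sqrt{LF_0}$ | see Theorem II |

### 1.1 RELATED WORK

**Private non-convex federated learning:** Clipping (Li et al., 2024), gradient differences (Lowy et al., 2023) and error feedback (Islamov et al., 2025) all publish a model in every round. None of their bounds in Table 1 vanishes with the heterogeneity. The lower bounds of Arora et al. (2023) and Lowy et al. (2023) have the size of the error for estimating a single mean. Ours grows with the length of the optimization path.

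**Users with many samples:** Ghazi et al. (2021) use correlated sampling to make identically distributed users agree on a whole run of a statistical query algorithm. Their users must be accurate enough to agree without help. Zhao et al. (2024) estimate each gradient from a fresh group of at least order $d/\varepsilon^2$ users. Our clients can disagree many times during a run, and any one of them can be far from the average on parts of it.

**Origin of the tools:** Combining shared samples with hashes comes from interactive compression (Braverman & Rao, 2011). We use the Poisson form of shared sampling (Li & El Gamal, 2018; Li & Anantharam, 2021), sequential random binning (Slepian & Wolf, 1973; Draper et al., 2014), and a random-sign frequency estimator as in Bassily & Smith (2015). Mayekar et al. (2020) use side information to compress gradients.

The lower bound draws on chains and hidden paths (Carmon et al., 2020; Hubáček & Yogev, 2017), on pointer chasing under local privacy (Joseph et al., 2019), and on information bounds for interactive protocols (Duchi & Rogers, 2019). Lemma 1 is an interactive analogue of a reduction of Bun et al. (2018).

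## 2 PROBLEM FORMULATION

We seek a point with small gradient for
$$f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf x,\xi),\qquad\mathbf x\in\mathbb R^d,$$
where $n\ge2$ and $f(\mathbf 0)-\inf f\le F_0$. The assumptions are those of Li et al. (2024), and their parameters are known.

**Assumption 1** (bounded variance). *Stochastic gradients are unbiased, and $\mathbb E_\xi\|\nabla F_i(\mathbf x,\xi)-\nabla f_i(\mathbf x)\|^2\le\sigma^2$ for all $i,\mathbf x$.*

**Assumption 2** (gradient dissimilarity). *$\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\zeta^2$ for all $\mathbf x$.*

**Assumption 3** (distributed $(L_0,L_1)$-smoothness). *Whenever $\|\mathbf x-\mathbf y\|\le1/L_1$,*
$$\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)\|\le(L_0+L_1\|\nabla f(\mathbf x)\|)\|\mathbf x-\mathbf y\|.$$

Client $i$ holds $\tau$ samples, independent within and across clients. It can evaluate $G_i(\mathbf x):=\frac1\tau\sum_j\nabla F_i(\mathbf x,\xi_{ij})$ at any point. For a uniformly random client and every fixed $\mathbf x$,
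$$\mathbb E\|G_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\nu^2:=\sigma^2/\tau+\zeta^2.\tag{1}$$

A *protocol* writes a fixed finite number of messages, one at a time, on a public transcript. The transcript includes the server's randomness and the output $\hat{\mathbf x}$. Clients may speak many times, keep state, and use independent private coins.

The protocol is *$(\varepsilon,\delta)$-locally private* if replacing all the data of one client changes the transcript law from $P$ to $P'$ with $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$. This must hold however the server and the other clients behave.

Throughout, $0<\varepsilon\le1$. The symbols $C$ and $c_0$ denote large and small positive absolute constants, whose values may change.

## 3 ALGORITHMS AND CONVERGENCE RESULTS

### 3.1 GRADIENT DESCENT WITH UNPUBLISHED ITERATES

The protocol runs a *base method*, normalized gradient descent with $T$ inexact gradient queries. Each query is answered by the average of $d$ vectors in $\mathbb R^d$, called *observations*. We divide the $dT$ observations into $R$ consecutive *blocks* of length $b$, the last possibly shorter. A block may cover part of one query or many queries.

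**Densities:** Given the earlier blocks $\Gamma$, a vector field $G$ defines a density $p_G(\mathbf z\mid\Gamma)$ for the next block. Under it, each observation in turn is drawn from $\mathcal N(G(\mathbf x),s^2\mathbf I)$, where $\mathbf x$ is the point that the base method is querying at that moment.

**Public candidates:** For round $k$, let $\Phi_k$ be an independent Poisson process of points $\omega=(\mathbf z,u)$, where $\mathbf z$ is a block and $u>0$. Its intensity is Lebesgue measure. A *path* is a sequence in $\Phi_1\times\dots\times\Phi_k$. Define the score of a point and the weight of a path by
$$\mathrm{sc}_G(\omega\mid\Gamma)=\frac u{p_G(\mathbf z\mid\Gamma)},\qquad \mathrm{wt}_G(\omega_1,\dots,\omega_k)=\prod_{j\le k}\big(1+\mathrm{sc}_G(\omega_j\mid\omega_{<j})\big)^{-2}.$$

**Labels:** Every path has an independent, uniform, public label in $\{1,\dots,B\}$. The server announces one label per round. A path is *consistent* if its prefixes carry the announced labels. A client *decodes* by taking the consistent path of largest weight under its own field.

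---
**Algorithm 1** Gradient descent with unpublished iterates

1. **For** $k=1,\dots,R$, draw $m$ unused clients uniformly at random. Each drawn client $i$ does the following.
   - Decode a path $\Gamma$ of length $k-1$.
   - List the labels of all $(\Gamma,\omega)$ with $\omega\in\Phi_k$ and $\mathrm{sc}_{G_i}(\omega\mid\Gamma)\le q$. Use the empty list if there are more than $2q$ such points, or if decoding has no unique answer.
   - Receive fresh uniform signs $e_i(1),\dots,e_i(B)$. Send a bit $\beta_i\in\{\pm1\}$ with mean $\frac{\varepsilon}{8q}\sum_{y\in\text{list}}e_i(y)$.

   The server announces a label $y_k$ maximizing $\sum_i\beta_ie_i(y)$.
2. For each bit of the base method's output, fresh clients decode the whole path and report that bit by randomized response. The server takes the majority.
---

Appendix C gives the values of $b,s,B,m,q$.

**Theorem I** (upper bound). *Suppose Assumptions 1–3 hold. Let $\alpha>0$, $\beta\in(0,\frac12]$, $L:=L_0+L_1\alpha$ and $\lambda:=\log\big(d(2+LF_0/\alpha^2)/\beta\big)$. If $\alpha\ge C\lambda\nu$ and*
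$$n\ge C\frac d{\varepsilon^2}\left(\lambda^3+\lambda^5\frac{LF_0\nu^2}{\alpha^4}\right),\tag{2}$$
*then Algorithm 1 is $(\varepsilon,0)$-locally private, and $\|\nabla f(\hat{\mathbf x})\|\le\alpha$ with probability at least $1-\beta$.*

**Corollary I.** *Suppose Assumptions 1–3 hold with $L_1=0$ and $L=L_0$. Let $n\varepsilon^2\ge Cd\log^3n$ and $\rho\sqrt{LF_0}/n\le\nu\le\rho\sqrt{LF_0}$. With probability at least $1-1/n$, Algorithm 1 achieves*
$$\|\nabla f(\hat{\mathbf x})\|^2\le C\,\nu\rho\sqrt{LF_0}\,\log^{5/2}n.$$

**Privacy discussion:** The base method tolerates Gaussian errors of variance about $\alpha^2/d$ per coordinate. At that noise level, two typical clients have laws for one step that differ by about $d\nu^2/\alpha^2$ in relative entropy. The labels supply this missing information, and each client can contribute about $\varepsilon^2$ of it. This explains the second term of (2). The first term pays for the final model.

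### 3.2 A LOWER BOUND FOR ALL PROTOCOLS

**Theorem II** (lower bound). *Let $L,F_0>0$, $\delta\le1/(100n)$, $C\log^2n\le d\le n\varepsilon^2$ and $\rho\sqrt{LF_0}/n\le\zeta\le\rho\sqrt{LF_0}$. For every $(\varepsilon,\delta)$-locally private protocol there are functions $f_1,\dots,f_n$, with initial gap at most $F_0$ and satisfying Assumptions 1–3 with $\sigma=L_1=0$ and $L_0=L$, such that*
$$\|\nabla f(\hat{\mathbf x})\|^2\ge\frac{\zeta\rho\sqrt{LF_0}}{C\log^4n}$$
*with probability at least $1/2$. This holds even if every client knows its whole function.*

The hard function hides a long descending path. Each client can follow the path except at a fraction of about $\zeta^2/\alpha^2$ of its links. At those links it sees exponentially many equally plausible continuations. We show that every stretch in which all clients miss a link forces the transcript to carry nearly $d$ new bits.

### 3.3 COMPARISON WITH PER-UPDATE CLIPPING

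DP-FedAvg updates $\mathbf x_{r+1}=\mathbf x_r+\frac{\eta_g}n\sum_i(\mathrm{clip}_c(\Delta_i)+\mathbf z_i)$, where $\Delta_i$ is the local update and $\mathbf z_i\sim\mathcal N(0,\sigma_{\rm DP}^2\mathbf I/d)$. The standard noise level for $R$ rounds satisfies $\sigma_{\rm DP}^2\ge c^2dR/\varepsilon^2$.

**Proposition 1.** *Let $d\ge2$ and $\rho\le1$. There is an $L$-smooth instance with $\sigma=\zeta=0$ and initial gap at most $F_0$ with the following property. For all constant $c,\eta_g>0$, all $R$ and any local updates, DP-FedAvg started at $\mathbf 0$ with the standard noise level has $\min_{r\le R}\mathbb E\|\nabla f(\mathbf x_r)\|^2\ge c_0LF_0\rho^2$.*

The floor of Li et al. (2024) is therefore tight for their algorithm, up to $\log(1/\delta)$. Where Corollary I and Theorem II both apply, it exceeds the minimax rate by the factor $\rho\sqrt{LF_0}/\zeta$, up to logarithms. For example, with $L=F_0=1$ and $\zeta=\rho^2$, the error improves from $\rho^2$ to $\rho^3$.

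### 3.4 PRACTICAL IMPLICATIONS

**Accuracy perspective:** Local work can improve the privacy-utility trade-off for similar clients. Once $\nu$ is of order $\alpha^2/\sqrt{LF_0}$, the whole run needs about as many clients as publishing one model. Also, no parameter of Algorithm 1 depends on the largest gradient along the trajectory, even when $L_1>0$.

**Limitation:** Our results concern the number of clients. Algorithm 1 uses infinite public randomness and an unrestricted search over paths, so it is not a practical training method. We prove optimality only for $\sigma=L_1=0$ and in the stated ranges of $\zeta$ and $d$. In particular, we do not determine the rate for $\zeta>\rho\sqrt{LF_0}$.

## 4 CONCLUSION

For similar clients with unrestricted computation, and in the ranges above, the cost of local privacy in non-convex federated learning is $\zeta\rho\sqrt{LF_0}$ up to logarithms. The larger cost $LF_0\rho^2$ of clipped FedAvg can be avoided by leaving the trajectory with the clients. Whether the optimal rate can be reached in polynomial time remains open.

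## REFERENCES

- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.
- M. Braverman, A. Rao. Information equals amortized communication. FOCS, 2011.
- M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- S. Draper, C. Chang, A. Sahai. Lossless coding for distributed streaming sources. IEEE Trans. Inf. Theory, 2014.
- J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
- B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208, 2021.
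- P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.
- R. Islamov, S. Horváth, A. Lucchi, P. Richtárik, E. Gorbunov. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682, 2025.
- M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.
- B. Li, X. Jiang, M. Schmidt, T. Alstrøm, S. Stich. An improved analysis of per-sample and per-update clipping in federated learning. ICLR, 2024.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. AISTATS, 2023.
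- P. Mayekar, S. Jha, A. T. Suresh, H. Tyagi. Wyner-Ziv estimators for distributed mean estimation with side information and optimization. arXiv:2011.12160, 2020.
- D. Slepian, J. Wolf. Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory, 1973.
- P. Zhao, L. Shen, R. Fan, Q. Li, H. Wu, J. Wu, Z. Liu. Learning with user-level local differential privacy. arXiv:2405.17079, 2024.

# Appendix

## A TECHNICALITIES

**Lemma 1** (bounded likelihood ratios). *Consider an $(\varepsilon,\delta)$-locally private protocol whose inputs $Z_i$ range over finite sets. There are input-independent reference strategies for the clients, and a modified protocol within total variation $2n\delta$ of the original on every input, with the following properties.*

1. *Relative to the reference strategies, the first $j$ messages of the transcript $\pi$ have density $\prod_iY_i^j(\pi,Z_i)$, where $Y_i^j\in I:=[e^{-\varepsilon},e^\varepsilon]$.*
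2. *For each $z$, the process $Y_i^j(\pi,z)$ starts at 1 and changes only when client $i$ speaks. It is a martingale when that client follows its reference strategy, whatever the others do.*
3. *For any input distribution, the mutual information between the inputs and $\pi$ is at most $2n\varepsilon^2$.*

*Proof.* The reference strategy runs the client on a uniformly random input. Fix an input $z$, and let $X_j$ be the likelihood ratio of this client's messages under $z$ to the reference. Under the reference, $X_j$ is a bounded martingale. At the final time, privacy gives $\mathbb E(X-e^\varepsilon)_+\le\delta$ and $\mathbb E(e^{-\varepsilon}-X)_+\le\delta$.

Set $Y_0=1$. Let $Y_{j+1}$ be the projection of $X_{j+1}+a_j$ onto $I$, with $a_j$ chosen from the past so that $\mathbb E_jY_{j+1}=Y_j$. Such a shift exists by continuity. The modified client uses density $Y_{j+1}/Y_j$ relative to its reference strategy.

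If $a_j\ge0$, then $(X_{j+1}-Y_{j+1})_+=(X_{j+1}-e^\varepsilon)_+$. Since $Y_j\le e^\varepsilon$,
$$\begin{aligned}\mathbb E_j|X_{j+1}-Y_{j+1}|&=Y_j-X_j+2\mathbb E_j(X_{j+1}-e^\varepsilon)_+\\&\le|X_j-Y_j|-2(X_j-e^\varepsilon)_++2\mathbb E_j(X_{j+1}-e^\varepsilon)_+.\end{aligned}$$
Also $(e^{-\varepsilon}-X_j)_+$ is a submartingale. The case $a_j<0$ is symmetric. Hence $|X_j-Y_j|-2\,\mathrm{dist}(X_j,I)$ is a supermartingale, and $\mathbb E|X-Y|\le4\delta$ at the final time. Modifying the clients one at a time thus costs $2\delta$ each in total variation.

For the last claim, fix the inputs. Under the modified protocol $\mathbb E[1/Y_i]=1$, because dividing by $Y_i$ gives the law in which client $i$ follows its reference. Therefore
$$\mathbb E\log Y_i\le\mathbb E[Y_i+1/Y_i-2]\le2\varepsilon^2.$$
Summing over $i$ bounds the relative entropy to an input-independent law, and hence the mutual information. ∎

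**Lemma 2** (planting in lists). *Let $Z$ have independent parts, among them at most $K$ lists, each of $M$ independent uniform elements of a finite set. Let $v=(v_j)$ consist of one independent uniform element for each list. Form $Z^v$ by writing $v_j$ at an independent uniform position of list $j$. If $|\varphi|\le3$, then*
$$\mathbb E_v\big(\mathbb E[\varphi(Z^v)\mid v]-\mathbb E\varphi(Z)\big)^2\le9K^2/M.$$

*Proof.* Plant one list at a time, conditioning on the earlier planted values. Planting $v_j$ changes the mean by $\frac1M\sum_a(\mathbb E[\varphi\mid\text{entry }a=v_j]-\mathbb E\varphi)$. The mean square of this change is at most $\frac1M\sum_a\mathrm{Var}(\mathbb E[\varphi\mid\text{entry }a])$. The entries are independent, so Bessel's inequality bounds this by $\mathrm{Var}(\varphi)/M\le9/M$. Add the changes using Minkowski's inequality. ∎

## B AN EXAMPLE SHOWING THAT THE FLOOR OF DP-FEDAVG IS TIGHT

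*Proof of Proposition 1.* Let $A=\rho\sqrt{LF_0}$ and $D=F_0/(2A)$. Write $\mathbf x=(t,\mathbf y)$ and give all clients the function $\phi(t)+\frac L2\|\mathbf y\|^2$. Here $\phi'=-A$ for $t\le D$, after which $\phi'$ rises to zero at rate $L$ and stays there. The initial gap is $F_0/2+A^2/(2L)\le F_0$.

Each round adds a vector of norm at most $\gamma=\eta_gc$, followed by noise $\mathcal N(0,s^2\mathbf I/d)$ with $s\ge\gamma\rho\sqrt R$. Fix $r\le R$.

**Case 1:** $r\gamma+s\sqrt r\le D/2$. Then $\mathbb E|t_r|\le D/2$, so $\|\nabla f(\mathbf x_r)\|\ge A$ with probability at least $1/2$.

**Case 2:** $r\gamma+s\sqrt r>D/2$. A shift cannot reduce the expected norm of a symmetric vector. The last noise term therefore gives $\mathbb E\|\mathbf y_r\|\ge s/2$, and the last $k\le r$ noise terms give $\mathbb E\|\mathbf y_r\|\ge s\sqrt k/2-k\gamma$. Take $k=\min(r,\lfloor s^2/(16\gamma^2)\rfloor)$, using the first bound if $k=0$. Then
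$$\mathbb E\|\mathbf y_r\|\ge\tfrac1{24}\min(s\sqrt r,s^2/\gamma)\ge\tfrac1{24}\rho^2\max(r\gamma,s\sqrt r)\ge\rho^2D/96.$$
So $\mathbb E\|\nabla f(\mathbf x_r)\|\ge A/192$. Jensen's inequality finishes the proof. ∎

## C THE UPPER BOUND

### C.1 FULL STATEMENT

Algorithm 1 works for any deterministic base method that makes $T$ adaptive queries to $g=\nabla f$ and outputs $\ell$ bits. Call a run *$\bar\alpha$-accurate* if every answer is within $\bar\alpha$ of the true gradient.

**Theorem III.** *Assume (1). Let $\beta\in(0,\frac12]$, $\Lambda=C\log(2dT\ell/\beta)$ and $\bar\alpha>0$ with $\bar\alpha\ge30\Lambda\nu$. If*
$$n\ge\frac C{\varepsilon^2}\left(\Lambda^3+\Lambda\ell+\Lambda^5\frac{dT\nu^2}{\bar\alpha^2}\right),$$
*then Algorithm 1 is $(\varepsilon,0)$-locally private. With probability at least $1-\beta$, it returns the output of an $\bar\alpha$-accurate run.*

The parameters are
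$$s^2=\frac{\bar\alpha^2}{8\Lambda},\quad b=\min\left(dT,\left\lfloor\frac{s^2}{100\Lambda\nu^2}\right\rfloor\right),\quad q=8\Lambda,\quad B=\lceil e^{4\Lambda}\rceil,\quad m=\left\lceil\frac{C\Lambda^3}{\varepsilon^2}\right\rceil.$$
Thus $b\ge1$ and $R\le1+1600\Lambda^2dT\nu^2/\bar\alpha^2$. Each output bit uses $\lceil C\Lambda/\varepsilon^2\rceil$ clients. The bound on $n$ ensures that at most $n/100$ clients are ever used.

Every client sends at most one bit, whose mean lies in $[-\varepsilon/4,\varepsilon/4]$ whatever it receives. This proves privacy.

### C.2 TYPICAL BLOCKS

Below, $G$ and $G'$ are fields of uniformly random clients with fresh samples, independent of everything else. Fix a path $\Gamma$ and omit it from the notation. For a next block $\mathbf z$, let $\mathbf x_j$ be the query point of observation $j$, and put
$$\boldsymbol\xi_j=\frac{\mathbf z_j-g(\mathbf x_j)}s,\qquad V_G(\mathbf z)=\sum_{j\text{ in the block}}\frac{\|G(\mathbf x_j)-g(\mathbf x_j)\|^2}{s^2}.$$
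By (1), for every $\mathbf z$,
$$\mathbb E_GV_G(\mathbf z)\le\frac1{100\Lambda}.\tag{C.1}$$
Let $\mathbf S_j$ be the sum of the earlier residuals $\boldsymbol\xi$ belonging to the same query, including those in earlier blocks. Call $\mathbf z$ *typical* if:

- **(T1)** $\|\boldsymbol\xi_j\|^2\le2d\Lambda$ and $\langle\boldsymbol\xi_j,\mathbf S_j\rangle\le\sqrt{2\Lambda}\|\mathbf S_j\|$ for all $j$ in the block;
- **(T2)** $\Pr_G\big[\,|\log(p_G(\mathbf z)/p_g(\mathbf z))|>1+\Lambda V_G(\mathbf z)\big]\le e^{-\Lambda/2}$.

By (C.1) and Markov's inequality, a typical block satisfies
$$\Pr_G\big[e^{-2}\le p_G(\mathbf z)/p_g(\mathbf z)\le e^2\big]\ge0.98.\tag{C.2}$$

**Lemma 3.** *A block drawn from $p_g$ is typical with probability at least $1-3e^{-\Lambda/2}$. A full path of typical blocks gives an $\bar\alpha$-accurate run.*

*Proof.* Under $p_g$ the residuals are independent standard Gaussians. So (T1) fails with probability at most $dT(2d+1)e^{-\Lambda}\le e^{-\Lambda/2}$.

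Put $N_G=\sum_j\langle\boldsymbol\xi_j,G(\mathbf x_j)-g(\mathbf x_j)\rangle/s$. Since $\mathbf x_j$ depends only on earlier observations,
$$\log(p_G/p_g)=N_G-V_G/2,\qquad\mathbb E_{p_g}e^{aN_G-a^2V_G/2}=1\quad(a\in\mathbb R).\tag{C.3}$$
Taking $a=\pm\Lambda$ shows that $|N_G|\le1+\Lambda V_G/2$ except with probability $2e^{-\Lambda}$. Average over $G$ and apply Markov's inequality. Then (T2) fails with probability at most $2e^{-\Lambda/2}$.

For accuracy, (T1) gives $\|\mathbf S_j+\boldsymbol\xi_j\|^2\le(\|\mathbf S_j\|+\sqrt{2\Lambda})^2+2d\Lambda$. By induction, the first $k$ residuals of a query sum to a vector of norm at most $\sqrt{2\Lambda}(k+\sqrt{dk})$. At $k=d$, the answer has error at most $2s\sqrt{2\Lambda}=\bar\alpha$. ∎

### C.3 ONE ROUND

Condition on the first $k-1$ rounds, and let $\Gamma$ be a consistent path determined by them. Define
$$\mathcal L_G=\{\omega\in\Phi_k:\mathrm{sc}_G(\omega\mid\Gamma)\le q\}.$$
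Call $\mathcal L_G$ *short* if it has at most $2q$ points. Call $\omega$ *popular* if $\Pr_G[\omega\in\mathcal L_G]\ge1/2$. The label of $\omega$ means that of $(\Gamma,\omega)$. Let $U_G$ be the total $G$-weight of the consistent paths of length $k-1$.

**Lemma 4.** *With probability at least $1-e^{-\Lambda/5}$ over $\Phi_k$ and the new labels, the following hold.*

1. *Some point with a typical block has $g$-score at most $\Lambda$.*
2. *$\Pr_G[\mathcal L_G\text{ is short}]\ge0.99$.*
3. *Every popular point has a typical block.*
4. *With probability at most $0.01$ over $G,G'$, both lists are short and two distinct points of their union share a label.*
5. *With probability at least $1-e^{-\Lambda/2}$ over $G$, the following holds for every popular $\omega$. The extensions of consistent paths that differ from $(\Gamma,\omega)$ but share its label have total $G$-weight at most $e^{-2\Lambda}U_G$.*

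*Proof.* For any fixed field, the scores form a Poisson process of rate one, and the attached blocks are independent draws from that field's density.

*Item 1.* By Lemma 3, the number of such points is Poisson with mean at least $\Lambda/2$.

*Item 2.* For fixed $G$, the list size is Poisson with mean $q$. It exceeds $2q$ with probability at most $e^{-q/3}$. Average over $G$ and apply Markov's inequality. Note also that item 2 limits the number of popular points to $2q/0.49\le5q$.

*Item 3.* By (C.1), a popular $(\mathbf z,u)$ satisfies $\Pr_G[u\le qp_G(\mathbf z),\,V_G(\mathbf z)\le1]\ge1/3$. Let $\mathcal A$ be the set of atypical blocks. Integrating over $u$, the expected number of popular points with block in $\mathcal A$ is at most
$$3q\,\mathbb E_G\int_{\mathcal A}p_G\mathbb 1_{V_G\le1}\le3q\sqrt{p_g(\mathcal A)}\;\mathbb E_G\sqrt{\mathbb E_{p_g}\big[e^{2N_G-V_G}\mathbb 1_{V_G\le1}\big]}\le9qe^{-\Lambda/4}.$$
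We used Cauchy–Schwarz, Lemma 3, and (C.3) with $a=2$.

*Item 4.* The labels are independent of $\Phi_k$, so the probability in question has mean at most $8q^2/B$. Apply Markov's inequality.

*Item 5.* Since $\int_0^\infty(1+u)^{-2}du=1$, all extensions of consistent paths have expected total weight $U_G$. Any two distinct paths share a label with probability $1/B$. On item 2, the weight in question, summed over popular points, thus has mean at most $5qU_G/B$. For each $G$, it exceeds $e^{-2\Lambda}U_G$ with probability at most $e^{-\Lambda}$. Average over $G$ and apply Markov's inequality.

The failure probabilities sum to at most $e^{-\Lambda/5}$. ∎

### C.4 PROOF OF CONVERGENCE

*Proof of Theorem III.* We construct nested consistent paths $\Gamma_k=(\omega_1,\dots,\omega_k)$ whose points are popular and typical. They are used only in the analysis. Suppose $\Gamma_k$ has been constructed and Lemma 4 held in each of its rounds.

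**Step 1: most clients decode $\Gamma_k$.** Let $O_j$ be the total $G$-weight of the consistent paths of length $j$ other than $\Gamma_j$, divided by $\mathrm{wt}_G(\Gamma_j)$. Then $O_0=0$. Write $V_j$ for the value of $V_G$ on block $j$.

Popularity and (C.2) give $\mathrm{sc}_g(\omega_j)\le e^2q$. Outside a set of $G$ of probability $2Re^{-\Lambda/2}\le0.01$, (T2) and item 5 give, for all $j\le k$,
$$O_j\le e^{-2\Lambda}(1+O_{j-1})\big(1+e^3qe^{\Lambda V_j}\big)^2\le\tfrac12\max(1,O_{j-1})\,e^{\Lambda(2V_j-1)}.$$
This recursion lets a client recover after a stretch on which its gradients were far from the average. Unrolling it,
$$O_k\le\tfrac12\max_{1\le j\le k}\exp\Big(\Lambda\sum_{l=j}^k(2V_l-1)\Big).$$
If $O_k\le1/2$, then $\Gamma_k$ is the unique heaviest consistent path.

Otherwise some final window of $V_1,\dots,V_k$ has average above $1/2$. Then, for some integer $0\le a\le\lceil\log_2k\rceil$, the last $\min(2^a,k)$ values sum to more than $2^a/4$. By (C.1), this has probability at most $1/(25\Lambda)$ for each $a$. There are at most $\Lambda/4$ values of $a$. Hence $G$ decodes $\Gamma_k$ with probability at least $0.98$.

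**Step 2: the next label belongs to a popular point.** Suppose Lemma 4 holds in round $k+1$. Let $\phi(y)$ be the probability that a client with field $G$ lists the label $y$.

Given the past, the field of the next drawn client is within total variation $0.01$ of the law of $G$. So $(8q/\varepsilon)\beta_ie_i(y)$ has conditional mean within $0.01$ of $\phi(y)$. By Azuma's inequality, the round's averages estimate all $B$ values of $\phi$ within $0.02$, except with probability $e^{-\Lambda}$.

By Step 1, item 2 and (C.2), the label of the point in item 1 has $\phi\ge0.95$. Therefore $\phi(y_{k+1})\ge0.91$. With probability at least $0.89$, the list $\mathcal L_G$ is then short and contains a point labelled $y_{k+1}$.

By item 4, with probability at least $0.89^2-0.01>1/2$, this holds for both $G$ and $G'$, and their lists have no label collision. Fix a $G'$ for which the conditional probability exceeds $1/2$. Its point labelled $y_{k+1}$ is popular, and is typical by item 3. Take this point as $\omega_{k+1}$.

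**Wrapping up.** By Lemma 3, $\Gamma_R$ is an $\bar\alpha$-accurate run. By Step 1, each client in the last phase decodes it with conditional probability at least $0.97$. Azuma's inequality shows that each majority vote fails with probability at most $e^{-\Lambda}$. The total failure probability is at most $2Re^{-\Lambda/5}+\ell e^{-\Lambda}\le\beta$. ∎

*Proof of Theorem I.* Take $\bar\alpha=\alpha/16$ and $\gamma=\alpha/(8L)$. The base method starts at $\mathbf 0$. On receiving an answer $\mathbf v$, it stops if $\|\mathbf v\|\le\alpha/2$, and otherwise moves by $-\gamma\mathbf v/\|\mathbf v\|$. Any queries left after stopping are ignored.

Consider an accurate run. At each move $\|\nabla f\|\ge7\alpha/16$. Since $\gamma L_1\le1/8$ and $\gamma L_0\le\alpha/8$, Assumption 3 shows that $f$ decreases by at least
$$\gamma\big(\|\nabla f\|-\alpha/8\big)-\tfrac{\gamma^2}2\big(L_0+L_1\|\nabla f\|\big)\ge\gamma\alpha/5.$$
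The method therefore stops within $T=\lfloor40LF_0/\alpha^2\rfloor+1$ queries, at a point with $\|\nabla f\|\le9\alpha/16$.

It outputs the nearest element of a $\gamma$-net of the ball of radius $T\gamma$. This takes $\ell=\lceil d\log_2(1+2T)\rceil$ bits and changes the gradient by at most $\alpha/8$. Apply Theorem III, noting that $\Lambda\le C\lambda$ and $\Lambda\nu\le\bar\alpha$. ∎

*Proof of Corollary I.* Take $\beta=1/n$ and $\alpha^2=C\nu\rho\sqrt{LF_0}\log^{5/2}n$. Then $LF_0/\alpha^2\le n/\rho^2\le n^2$, so $\lambda\le C\log n$. The bound $\nu\le\rho\sqrt{LF_0}$ gives $\alpha\ge C\lambda\nu$. For large enough constants, each term of (2) is at most $n/2$. ∎

## D THE LOWER BOUND

### D.1 CONSTRUCTION

The hidden path is a sequence of codewords, or *pointers*. The variable $\mathbf x$ consists of a clock and a few registers that hold pointers. Each pointer has a well that lowers the function value. Deep wells must be wide to stay smooth, so we use wells at many scales and transfer depth from small wells to large ones.

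**Scales.** Define sequences $\mathcal S_0=(0)$ and $\mathcal S_l=(l,\mathcal S_{l-1},l,\mathcal S_{l-1},l)$. Write $\mathcal S_h=(l_1,\dots,l_K)$, where $K=4\cdot2^h-3$. Neighbouring levels differ by exactly one. Put $r_k=2^{l_k}$, and $r_k=2^h$ for integers $k\notin[1,K]$. The radii in a copy of $\mathcal S_l$ sum to $(3l+1)2^l$.

For $k<K$, let $e(k)$ be the first later index of level at least $l_k$. Define depths by
$$\lambda_k=2r_k+\sum_{j:\,e(j)=k}\lambda_j.$$
Every index that contributes to $\lambda_k$ lies in the maximal run around $k$ of levels at most $l_k$. That run is a copy of $\mathcal S_{l_k}$, so
$$\lambda_k\le2(3h+1)r_k.\tag{D.1}$$

**Parameters.** Set $J=\max(2,\lceil\rho\sqrt{LF_0}/\zeta\rceil)\le n$. Take the least $h$ with $K\ge C_1J\rho^{-2}\log n$, where $C_1$ is a large constant. The hypotheses of Theorem II let us assume that $n$ is large in terms of $C_1$. Thus $K\le n^4$ and $h\le6\log n$.

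Let $m=\lfloor(d-1)/(4h+4)\rfloor$. Fix a set $\mathcal C$ of at least $e^{c_0m}$ unit vectors in $\mathbb R^m$ with pairwise distances above 1, as given by the standard sphere packing bound. Put $M=\lfloor|\mathcal C|^{1/4}\rfloor$. Since $d\ge C\log^2n$,
$$\log M\ge c_0d/\log n,\qquad M\ge n^{50}.\tag{D.2}$$

**Clock and registers.** The variable has a clock $t\in\mathbb R$ and four registers in $\mathbb R^m$ for each level $0,\dots,h$. Remaining coordinates are unused. Let $t_0=0$ and $t_k-t_{k-1}=r_k$.

The pointers of each level use its four registers in rotation. Write $\mathbf y^k$ for the register of pointer $k$. Call this pointer *live* on $[t_{k-3},t_{e(k)+2}]$, or on $[t_{K-3},\infty)$ if $k=K$. The next pointer using the same register has index at least $e(k)+6$. So pointers that share a register have disjoint live intervals.

Let $\theta_k$ rise from 0 at $t_{k-1}$ to 1 at $t_{k+1}$, with a piecewise linear derivative that vanishes at both ends and peaks at $t_k$. Then $\theta_k\ge\theta_{k+1}$ and
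$$r_k\theta_k'+r_{k+1}\theta_{k+1}'\ge2/3\quad\text{on }[t_k,t_{k+1}].\tag{D.3}$$
The window $\psi_k=\theta_{k-1}-\theta_{k+2}$ equals 1 on $[t_k,t_{k+1}]$ and vanishes outside $[t_{k-2},t_{k+3}]$.

**Terms.** The public term is
$$H_0=U(t)+\tfrac12\sum_{\text{registers }\mathbf y}\big(\|\mathbf y\|-2^{\text{level}(\mathbf y)}\big)_+^2,\qquad U(0)=0,\quad U'=\sum_{k\ge1}r_k\theta_k'-\sum_{k\le0}r_k\theta_k'.$$
Fix a smooth nonincreasing $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For $w\in\mathcal C$ and $u=\|\mathbf y^k/r_k-w\|$, put
$$a_k(w)=\chi(8u),\qquad b_k(w)=\chi(4u),\qquad o_k(w)=e^{-u^2}.$$
With $\kappa=1/300$ and $\theta_{e(K)}:=0$, define *wells* and *links* by
$$\begin{aligned}W_k(w)&=-\lambda_k(\theta_k-\theta_{e(k)})\,a_k(w)&&(1\le k\le K),\\T_k(w,w')&=-\kappa r_k\psi_k\big[b_k(w)o_{k+1}(w')+o_k(w)b_{k+1}(w')\big]&&(1\le k<K).\end{aligned}$$
The initial link is $T_0(w')=-\kappa r_0\psi_0o_1(w')$.

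Each well or link vanishes unless its pointers are live. By (D.1), its gradient has norm and Lipschitz constant at most $Ch$. For links, both are at most $C$.

**Lemma 5** (small gradients reveal the last pointer). *Let $w\in\mathcal C^K$ and $\gamma_k\in[1/3,1]$, and let*
$$H=H_0+T_0(w_1)+\sum_{k=1}^KW_k(w_k)+\sum_{k=1}^{K-1}\gamma_kT_k(w_k,w_{k+1}).$$
*If $\|\nabla H\|\le c_0$ at a point, then $\|\mathbf y^K/r_K-w_K\|<1/4$ there.*

*Proof.* Write $a_j=a_j(w_j)$, with $a_j=1$ for $j\le0$ and $a_j=0$ for $j>K$. Let $t\in[t_k,t_{k+1}]$. Apart from the links, $\partial_tH=\theta_k'B_k+\theta_{k+1}'B_{k+1}$, where
$$B_j=r_j-\lambda_ja_j+\sum_{i:\,e(i)=j}\lambda_ia_i\quad(1\le j\le K),$$
while $B_j=-r_j$ for $j\le0$ and $B_j=r_j$ for $j>K$.

Thus $B_j\ge r_j$ if $a_j=0$, and $B_j\le-r_j$ if $a_j=1$. At most five links contribute to $\partial_tH$, each by at most $20\kappa$. By (D.3), a small gradient excludes both $(a_k,a_{k+1})=(0,0)$ and $(1,1)$. In particular $0\le k\le K$.

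Suppose $1\le k<K$ and $a_k>0$. Then $b_k(w_k)=1$. Pointer $k+1$ is the only live pointer of its register, and every well or link is nondecreasing in $u=\|\mathbf y^{k+1}/r_{k+1}-w_{k+1}\|$. Their total gradient in this register is therefore a nonnegative multiple of $\mathbf y^{k+1}-r_{k+1}w_{k+1}$. Link $k$ alone gives it norm at least $\frac\kappa3ue^{-u^2}$.

The gradient of $H_0$ in this register has nonnegative inner product with that vector, by convexity. It has norm at least 1 if $u\ge3$. A small total gradient therefore forces $u<1/8$, so $a_{k+1}=1$.

Symmetrically, $a_{k+1}>0$ forces $a_k=1$. Hence both equal 1, a contradiction. If $k=0$, the initial link forces $a_1=1$ in the same way, again a contradiction. So $k=K$ and $a_K>0$. ∎

### D.2 THE CLIENTS

Draw $w$ uniformly from $\mathcal C^K$. For client $i$, *cut* the links $k\in[1,K-1]$ with $k\equiv i\pmod J$. The cuts divide $1,\dots,K$ into intervals.

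For the first interval, the client receives the true tuple of pointers. For each other interval, it receives a list of $M$ independent uniform tuples, with the true tuple written at a uniform position. The other tuples are *decoys*. The resulting inputs $Z_i$ are independent given $w$.

Let $H_i$ be $H_0+T_0(w_1)$ plus the wells and internal links of all tuples that client $i$ holds. Put $\bar H=\frac1n\sum_iH_i$.

Let $\mathcal E$ be the event that, at each index $k$, the true pointer and the decoy entries of all clients are distinct. By (D.2), $\Pr(\mathcal E^c)\le K(nM)^2/|\mathcal C|\le0.01$.

**Lemma 6.** *On $\mathcal E$, every $H_i$ is $Ch^2$-smooth, $\bar H(\mathbf 0)-\inf\bar H\le ChK$, and*
$$\frac1n\sum_i\|\nabla H_i-\nabla\bar H\|^2\le Ch^4/J\quad\text{everywhere}.$$
*Moreover, the conclusion of Lemma 5 holds for $\bar H$, with a smaller constant.*

*Proof.* At most $4h+4$ pointers are live near any point. For each $k$, the functions $b_k(v)$, $v\in\mathcal C$, have disjoint closed supports. Across all clients, at most one distinct well and two distinct links of index $k$ are therefore nonzero near that point. This proves smoothness. It also shows that the decoy parts $E_i$ of the $H_i$ satisfy
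$$\sum_i\|\nabla E_i\|\le Ch^2.\tag{D.4}$$

The wells of a client have total depth at most
$$\sum_k\lambda_k(\theta_k-\theta_{e(k)})=2\sum_{k=1}^Kr_k\theta_k\le ChK.$$
The links and $H_0$ are bounded below by $-C2^h$. Since $H_i(\mathbf 0)\le0$, the gap bound follows.

Each link is cut for a fraction at most $\min(2/J,2/3)$ of the clients. Compare $H_i$ with the function of Lemma 5 that has all $\gamma_k=1$. The mean squared gradient difference is at most $C/J+Ch^4/n\le Ch^4/J$. Centring at $\nabla\bar H$ can only reduce it.

Finally, $\bar H$ is a function as in Lemma 5 plus $\frac1n\sum_iE_i$. By (D.4), the latter has gradient norm at most $Ch^2/n$, which is below half the constant of that lemma. ∎

### D.3 THE INFORMATION NEEDED TO FOLLOW THE PATH

Apply Lemma 1 to the inputs $Z_i$. Let $P$ be the joint law of $w$ and the transcript $\pi$ of the modified protocol. Say that the protocol *succeeds* if its output satisfies $\|\mathbf y^K/r_K-w_K\|<1/4$.

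For $s=1,\dots,S:=\lfloor(K-1)/J\rfloor$, define the segment $\Theta_s=(w_k:(s-1)J<k\le sJ)$.

**Lemma 7.** *If $P(\text{success})\ge0.45$, then $I(\Theta_s;\pi\mid\Theta_{<s})\ge\frac1{10}\log M$ for every $s$.*

*Proof.* Client $i$ has exactly one cut $k_i$ with $(s-1)J<k_i\le sJ$. Let $Q$ be the law in which nothing is planted in that client's lists after $k_i$. Under $Q$, the pointers $w_{>sJ}$ are uniform and independent of $(\pi,w_{\le sJ})$.

For $v\in\mathcal C^K$, let $\mu_i^j(v)$ be the average of $Y_i^j(\pi,Z_i)$ over the input law $P(\cdot\mid w=v)$, with $\pi$ held fixed. Define $\tilde\mu_i^j(v)$ in the same way using $Q$. Given $w$, the likelihood ratio of $P$ to $Q$ after $j$ messages is $\prod_i\mu_i^j(w)/\tilde\mu_i^j(w)$.

Put $\eta=27n^3K^2/M\le M^{-3/4}$. We use two notions, both monotone in time.

- A sequence $v$ is *exposed by time $j$* if $|\mu_i^{j'}(v)-\tilde\mu_i^{j'}(v)|>1/n$ for some $i$ and some $j'\le j$.
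- A value $\Theta$ of segment $s$ is *listed at time $j$* if at least a $\sqrt\eta$ fraction of the completions of $(\Theta_{<s},\Theta)$ are exposed by time $j$.

**Step 1: an independent value is rarely listed.** Let $w'$ agree with $w$ on $\Theta_{<s}$ and be independent and uniform elsewhere. Fix $i$ and let that client follow its reference strategy. The law $P$ has density at most $e$ relative to this law.

Given $w'$, the difference $\mu_i^j(w')-\tilde\mu_i^j(w')$ is now a martingale. Apply Lemma 2 for each fixed final transcript, conditioning on $w'_{\le k_i}$. It bounds the final second moment by $9K^2/M$.

Doob's inequality and a union bound over clients give
$$P(w'\text{ is ever exposed})\le n\cdot e\cdot n^2\cdot9K^2/M\le\eta.$$
By Markov's inequality, segment $s$ of $w'$ is listed at the end with probability at most $\sqrt\eta$.

**Step 2: the true value is often listed.** Let $j^*$ be the first time that $w$ is exposed, or the final time if it never is. Before exposure, every factor $\mu_i/\tilde\mu_i$ is at most $1+3/n$. One message changes only one factor, which is always at most $e^2$. So the likelihood ratio at time $j^*$ is at most $e^5$.

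Consider two events, both determined by $w$ and the first $j^*$ messages:

- $A_1$: the sequence $w$ is never exposed, and the protocol succeeds.
- $A_2$: the sequence $w$ is exposed at time $j^*$, and $\Theta_s$ is not listed at that time.

Under $Q$, the output is independent of $w_K$, so $Q(A_1)\le1/|\mathcal C|$.

For $A_2$, condition on $(\pi,w_{\le sJ})$ and take the last time at which $\Theta_s$ is not listed. On $A_2$, the sequence $w$ is exposed by that time. Its completion is uniform under $Q$, so $Q(A_2)\le\sqrt\eta$.

Success outside $A_1\cup A_2$ implies that $\Theta_s$ is listed. Therefore
$$P(\Theta_s\text{ is listed at the end})\ge0.45-e^5\big(1/|\mathcal C|+\sqrt\eta\big)\ge0.4.$$

**Wrapping up.** The event of being listed has probability at least $0.4$ under the joint law. It has probability at most $\sqrt\eta$ when $\Theta_s$ and $\pi$ are made independent given $\Theta_{<s}$. Data processing for relative entropy gives
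$$I(\Theta_s;\pi\mid\Theta_{<s})\ge0.4\log(1/\sqrt\eta)-\log2\ge\tfrac1{10}\log M.\qquad∎$$

### D.4 PROOF OF THEOREM II

Let $C_2h^2$ be the smoothness bound of Lemma 6, and set
$$f_i(\mathbf x)=\frac{C_2h^2A^2}L\,H_i\!\left(\frac{L\mathbf x}{C_2h^2A}\right),\qquad A^2=\frac{c_1\zeta\rho\sqrt{LF_0}}{\log^4n}.$$
This multiplies gradients by $A$. On $\mathcal E$, every $f_i$ is $L$-smooth. The squared dissimilarity is at most $CA^2h^4/J$, and the initial gap is at most $CA^2h^3K/L$.

By construction, $J$ is within a factor 2 of $\rho\sqrt{LF_0}/\zeta$, and $K\le5C_1J\rho^{-2}\log n$. For $c_1$ small in terms of $C_1$, these two quantities are thus at most $\zeta^2$ and $F_0$. So every instance in $\mathcal E$ is admissible.

Suppose that on every admissible instance the protocol achieves $\|\nabla f(\hat{\mathbf x})\|\le c_0A$ with probability above $1/2$, where $c_0$ is the constant of Lemma 6. By Lemmas 6 and 1, the modified protocol succeeds with probability at least $0.99/2-2n\delta\ge0.45$.

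The transcript depends on $w$ only through the inputs. Lemma 1, the chain rule, Lemma 7 and (D.2) give
$$2n\varepsilon^2\ge I(w;\pi)\ge\frac S{10}\log M\ge c_0\frac KJ\cdot\frac d{\log n}\ge c_0C_1\frac d{\rho^2}=c_0C_1n\varepsilon^2.$$
This is false for large $C_1$. Hence on some admissible instance $\|\nabla f(\hat{\mathbf x})\|>c_0A$ with probability at least $1/2$, which proves the theorem. ∎
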